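# The Completion Threshold of Static Task Replication with Partial Results and I.I.D. Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job of $N$ equal tasks runs on $N$ independent, statistically identical workers. Each worker follows a task list fixed in advance and may report partial results. We ask when some choice of lists meets a deadline $t$. If $S_s$ is the time a worker needs for $s$ tasks, the answer is governed by one number,
$$C(t)=\sum_{s=1}^N\frac{-\log\Pr\{S_s>t\}}{\log(eN/s)}.$$
For every $N$ and every service law, the best success probability lies between $1-6e^{-C/24}$ and $3C$. As $N\to\infty$, the transition occurs exactly at $C=1$, provided that no worker finishes a constant fraction of the job by the deadline and one of two explicit regularity conditions holds. If each worker spends the same $\mathrm{Exp}(\mu)$ time on each of its tasks, the minimum average compute time is $(1+o(1))/(\mu\log\log N)$, whereas every balanced (Latin square) schedule needs at least $1/(e\mu)$. For workers of constant random speed, $\log\log N$ is also the order of the worst-case loss of the best deterministic schedule chosen without knowing the distribution. Finally, we find an exactly optimal balanced schedule when the reporting positions form a chain of divisors of $N$.

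## I. Introduction

A parallel job ends only when its last task does, so a few slow workers can set the latency of a whole cluster [1]. Replication guards against such stragglers and needs no algebraic structure in the job. The designer must decide which tasks each worker executes, and in what order.

Behrouzi-Far and Soljanin [2] argued that such designs should be judged by latency, rather than by the number of stragglers they tolerate as in gradient coding [3]. Their workers receive batches of a common size and report once. They optimized the redundancy level of non-overlapping batches for two distributions, and described the general assignment problem as a hard combinatorial optimization. Amiri and Gündüz [4] let workers report after every task and asked for the minimum average completion time over all task orderings. They analyzed two schedules, gave a lower bound based on advance knowledge of the delays, and left the optimum open. Further multi-message schemes appear in [5], [6], and orderings that are optimal for a worst-case combinatorial metric appear in [7].

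The closest optimality results concern a single batch per worker. Li et al. [8] bound the optimal coverage time by coupon collecting, and Wang et al. [9] bound the load needed against random stragglers. Yu and Gibbons [10] study the analogous placement problem in storage. For equal batches whose size divides $N$, the optimality of a partition follows from the inequalities of Shearer and Finner [11], [12]. Zderzhikov and Shabanov [13] recently proved the counterpart for a fixed number of random draws. With partial results, however, the workers contribute sets of many different sizes.

In this paper we optimize over all static schedules for $N$ tasks and $N$ i.i.d. workers. Our contributions are as follows.

First, we show that $C(t)$ controls the optimal success probability for every service law. Under the conditions of Theorem 2, the threshold is exactly $C=1$. The converse also applies to schemes that encode the task outputs. The constructions use no coding.

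Second, for workers of constant random speed, we find the minimum average compute time up to a factor $1+o(1)$. We do so for shifted-exponential service with arbitrary parameters and any limit on list length. We also do so for a class of fixed distributions that includes Pareto, with any fixed limit on the number of reports. For these models, without communication delay and with all tasks required, this answers the question of [4] asymptotically.

Third, we show that with partial results it can be necessary to treat identical tasks unequally. For exponential workers, every balanced schedule is slower than the optimum by a factor of order at least $\log\log N$. Among balanced schedules whose reporting positions form a chain of divisors of $N$, nested blocks are exactly optimal.

Finally, for workers of constant random speed, we show that the cyclic schedule loses at most a factor $O(\log\log N)$ in the deadline, up to an arbitrarily small loss in success probability. Every deterministic schedule loses this much for some distribution.

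The main tool is a covering inequality for independent random sets of unequal sizes. Its proof follows Finner's induction [11], but lets the Hölder exponent grow with the size of the sets. The sum that results is a finite analogue of Shepp's criterion for covering a circle [14], and the recursion resembles those for percolation on trees [15]. In those works the geometry is given, whereas our bound holds for every arrangement of the sets.

Sec. II describes the model and Sec. III establishes the threshold. Sec. IV computes the optimum average compute time, Sec. V treats balanced schedules, and Sec. VI concludes. The proofs are in the Appendix.

## II. System Model

### A. System Architecture and Schedules

There are $N$ workers and a set $[N]=\{1,\dots,N\}$ of equal tasks. A *schedule* gives each worker an ordered list of distinct tasks. Lists do not change during execution, and communication takes no time. The *job compute time* $T$ is the first time at which every task has been reported.

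Unless stated otherwise, a worker may report after every task. When reports are limited, each worker is given a set of list positions in advance. At each of them it reports on all tasks finished so far. One report per worker gives the model of [2], with arbitrary batch sizes and overlaps.

If the overall result depends on every task, no encoding of the task outputs can deliver it before $T$. Our converses therefore apply to exact gradient codes. They do not apply to coding of the inputs, as used for matrix products.

A schedule is *balanced at $k$* if each task is among the first $k$ entries of exactly $k$ lists. It is *balanced* if this holds for every $k$ up to the permitted list length. Equivalently, each task occupies each position once. We use three types of schedule.

1. *Cyclic.* Worker $i$ executes $i,i+1,\dots$ modulo $N$. This schedule is balanced.
2. *Nested.* Let $k_1\mid k_2\mid\dots\mid k_m\mid N$. For each $l$, cut $[N]$ into consecutive blocks of size $k_l$. The first $k_l$ entries of list $i$ form the block containing $i$.
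3. *Staged.* The tasks are partitioned into batches, and the batches are grouped into stages. A worker receives at most one batch from each stage, executes the stages in order, and reports once per batch.

For example, the lists $(1,3,4)$, $(1,3,4)$, $(2,3,4)$, $(2,3,4)$ form a staged schedule. Stage 1 consists of $\{1\}$ and $\{2\}$ with two replicas each, and stage 2 consists of $\{3,4\}$ with four replicas. Thus each stage applies a non-overlapping scheme of [2] to its own part of the job, at its own redundancy level.

### B. Service Time Model

Worker $i$ finishes its first $s$ entries at time $S_{i,s}$, where $0<S_{i,1}\le\dots\le S_{i,N}\le\infty$. These vectors are i.i.d. across workers, and their law does not depend on the schedule. Dependence within a worker is arbitrary. A *load limit* $r$ on the list length is expressed by $S_{i,s}=\infty$ for $s>r$. By default $r=N$.

Let $L_i(t)$ be the number of $s$ with $S_{i,s}\le t$. Let $P^*(t)$ be the maximum of $\Pr\{T\le t\}$ over all schedules.

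Under *server-dependent scaling*, the model of [2], we have $S_{i,s}=s\tau_i$ for $s\le r$, where the $\tau_i$ are i.i.d. copies of a positive random variable $\tau$. We write $\Lambda(x)=-\log\Pr\{\tau>x\}$. Three cases are of particular interest:

- $\mathrm{Exp}(\mu)$, with $\Lambda(x)=\mu x$;
- $\mathrm{SExp}(\Delta,\mu)$, with $\Lambda(x)=\mu(x-\Delta)_+$;
- $\mathrm{Pareto}(\sigma,\alpha)$, with $\Lambda(x)=\alpha(\log(x/\sigma))_+$.

Logarithms are natural, and $H_k$ is the $k$th harmonic number.

## III. Compute Time with Arbitrary Schedules

**Definition 1.** For a deadline $t$, put
$$a_t(s)=-\log\Pr\{S_{1,s}>t\},\qquad \lambda_s=\log\frac{eN}{s},\qquad C(t)=\sum_{s=1}^N\frac{a_t(s)}{\lambda_s}.$$
We omit $t$ when it is clear.

The following picture explains the definition. A batch ending at position $s$ needs about $\lambda_s/a(s)$ replicas to make its failure probability small in proportion to its size. Position $s$ of the $N$ lists can then serve a fraction $a(s)/\lambda_s$ of the job. A staged schedule adds up these fractions. We show that overlap between positions cannot improve on this sum.

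### A. Converse

**Lemma 1.** Let $D_1,\dots,D_M\subseteq[N]$ have nominal sizes $k_v\in[N]$ with $|D_v|\le k_v$. Suppose that the sets are present independently, $D_v$ with probability $1-e^{-w_v}<1$. For each task $j$, let
$$W_k(j)=\sum_{v:\ k_v=k,\ j\in D_v}w_v,\qquad R_k(j)=\sum_{s=k}^NW_s(j).$$
Define $p_1(j)=1-e^{-W_1(j)}$ and, for $k\ge2$,
$$1-p_k(j)=e^{-W_k(j)}\bigl(1-p_{k-1}(j)^{k/(k-1)}\bigr).\tag{1}$$
Then
$$\Pr\{\text{the present sets cover }[N]\}\le\prod_{j=1}^Np_N(j)^{1/N},\tag{2}$$
and
$$\frac1{1-p_N(j)}\le\frac1N\sum_{k=1}^Ne^{R_k(j)}.\tag{3}$$

A worker with a random amount of progress can be replaced by independent copies of its prefixes. This gives the next lemma. It allows different laws at different workers, which we need when their reporting positions differ.

**Lemma 2.** Let $L_1,\dots,L_N\in\{0,\dots,N\}$ be independent. Put $a_i(s)=-\log\Pr\{L_i<s\}$ and $\bar C=N^{-1}\sum_{i,s}a_i(s)/\lambda_s$. For any schedule, let $P$ be the probability that the first $L_i$ entries of the lists $i=1,\dots,N$ cover $[N]$. Then $P\le3\bar C$. If $\bar C\le1-2\varepsilon$ with $\varepsilon>0$, then for every $\delta\in(0,1)$,
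$$P\le\Pr\{\max_iL_i>\delta N\}+\bigl(e^2\delta^{\varepsilon}/\varepsilon\bigr)^{\varepsilon}.\tag{4}$$

### B. Staged Schedules

**Lemma 3.** Let $0=k_0<k_1<\dots<k_m\le N$ be integers and put $d_l=k_l-k_{l-1}$. Let $\beta>0$, and let $b_l$ be finite numbers with $0\le b_l\le a_t(k_l)$. Put
$$\rho_l=\left\lceil\frac{\beta+\log(N/d_l)}{b_l}\right\rceil,$$
with $\rho_l=\infty$ if $b_l=0$. If $\sum_ld_l\lfloor N/\rho_l\rfloor\ge N$, then some staged schedule, with $\rho_l$ replicas per batch in stage $l$, has $\Pr\{T>t\}\le2e^{-\beta}$. The condition holds whenever
$$\sum_{l=1}^m\frac{d_lb_l}{b_l+\beta+\log(N/d_l)}\ge1+\frac{k_m}N.\tag{5}$$

### C. The Threshold

**Theorem 1.** For every $N$, every service law and every $t$,
$$1-6e^{-C(t)/24}\le P^*(t)\le3C(t).$$

**Theorem 2.** Let $N\to\infty$. The service law and the deadline $t$ may depend on $N$. Assume that
$$\Pr\{\max_iL_i(t)>\delta N\}\to0\quad\text{for every }\delta>0.\tag{6}$$

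(i) If $\limsup C(t)<1$, then $P^*(t)\to0$.

(ii) If $\liminf C(t)>1$ and $a_t(1)=o(\log N)$, then a staged schedule with $O(\log N)$ reports per worker has $\Pr\{T\le t\}\to1$.

(iii) If $\liminf C(t)>1$ and $\sum_{s>N^\theta}a_t(s)/\lambda_s\to0$ for every $\theta>0$, then every balanced schedule has $\Pr\{T\le t\}\to1$.

The extra hypothesis in (ii) lets us round the numbers of replicas to integers at negligible cost. The one in (iii) says that long prefixes contribute little to $C$.

The theorem does not require server-dependent scaling. For instance, it covers independent task times.

**Corollary 1.** Suppose that each execution of a task takes an independent $\mathrm{Exp}(\mu)$ time. Then $P^*(c\sqrt{\log N}/\mu)$ tends to $0$ for $0<c<2$ and to $1$ for $c>2$.

## IV. Optimum Average Compute Time

This section assumes server-dependent scaling.

### A. Exponential and Shifted-Exponential Distributions

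**Theorem 3.** Let $\tau\sim\mathrm{SExp}(\Delta,\mu)$ with load limit $r$, where $\Delta\ge0$, $\mu>0$ and $r\in[N]$ depend arbitrarily on $N$. Let $t_N$ be the unique solution of
$$\mu\sum_{s=1}^r\frac{(t/s-\Delta)_+}{\log(eN/s)}=1.$$
Then the minimum of $\mathbb E[T]$ over all schedules is $(1+o(1))t_N$. In particular, for fixed $\gamma\in(0,1)$:

- if $\Delta=0$ and $r=N$, the minimum is asymptotic to $1/(\mu\log\log N)$;
- if $\Delta=0$ and $r=\lfloor N^\gamma\rfloor$, or if $\Delta\mu=N^{-\gamma}$ and $r=N$, it is asymptotic to $1/\bigl(\mu\log\frac1{1-\gamma}\bigr)$.

For comparison, $B$ non-overlapping batches give $\mathbb E[T]=N\Delta/B+H_B/\mu$ [2]. This is at least $1/\mu$ for exponential workers, and at least $(1-\gamma)(\log N)/\mu$ when $\Delta\mu=N^{-\gamma}$. In both cases, every single redundancy level is slower than the optimum by an unbounded factor.

### B. Pareto and Other Fixed Distributions

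For $m\in\{1,2,\dots\}\cup\{\infty\}$, let
$$I_m=\sup\sum_{l=1}^{n}(u_l-u_{l-1})\Lambda(1/u_l),$$
where the supremum is over finite $n\le m$ and $0=u_0<u_1<\dots<u_n$.

**Theorem 4.** Fix $m$ and the distribution of $\tau$. Suppose that $I_m<\infty$ and that, for some $\eta>0$, $\mathbb E[\tau^\eta]<\infty$ and $\Pr\{\tau\le x\}=O(x^{1+\eta})$ as $x\to0$. Then the minimum of $\mathbb E[T]$ over all schedules with at most $m$ reports per worker is
$$(1+o(1))\frac{\log N}{I_m}.$$
It is attained asymptotically by staged schedules. For $\mathrm{Pareto}(\sigma,\alpha)$ we have $I_m=\alpha c_m/\sigma$, where $c_0=0$, $c_m=e^{c_{m-1}-1}$ and $c_\infty=1$.

For $m=1$ the construction has one stage, and $I_1=\sup_x\Lambda(x)/x$. So for these distributions, the non-overlapping batches advocated in [2] are, up to rounding, asymptotically optimal among all one-report assignments, including those with unequal and overlapping batches. For Pareto workers, unlimited reporting gains a further factor $e$.

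## V. Compute Time with Balanced Schedules

### A. The Best Balanced Schedule

**Theorem 5.** Suppose that all workers report exactly at positions $k_1<\dots<k_m$, where $k_1\mid\dots\mid k_m\mid N$. Among the schedules balanced at $k_1,\dots,k_m$, the nested schedule maximizes $\Pr\{T\le t\}$ for every service law and every $t$.

The case $m=1$ is the known consequence of Finner's inequality mentioned in Sec. I.

### B. The Cost of Balance

**Theorem 6.** Assume server-dependent scaling with $\tau\sim\mathrm{Exp}(\mu)$. If $r=N$, every balanced schedule has $\mathbb E[T]\ge1/(e\mu)$. If $r=\lfloor N^\gamma\rfloor$ with fixed $\gamma\in(0,1)$, every balanced schedule has $\mathbb E[T]=(1+o(1))/(\gamma\mu)$.

By Theorem 3, balance costs an unbounded factor in the first case and a factor $\gamma^{-1}\log\frac1{1-\gamma}>1$ in the second. This applies to the cyclic schedule of [4] and the orderings of [7].

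### C. Unknown Service Time Distribution

Staged schedules are tuned to the distribution. The next result measures what is lost without tuning.

**Theorem 7.** Assume server-dependent scaling and $r=N$.

(i) For every $\varepsilon\in(0,1)$ there is $K_\varepsilon$ such that, for all $N\ge16$, all distributions and all $t$, the cyclic schedule satisfies
$$\Pr\{T\le K_\varepsilon\,t\log\log N\}\ge P^*(t)-\varepsilon.$$

(ii) There is $c>0$ such that, for all large $N$ and every deterministic schedule, some distribution and some $t$ satisfy
$$P^*(t)\ge0.9\qquad\text{and}\qquad\Pr\{T\le c\,t\log\log N\}\le0.1.$$

## VI. Conclusion

For i.i.d. workers, the sum $C(t)$ controls whether any static replication schedule can meet a deadline, and under the conditions of Theorem 2 the critical value is one. When speeds vary over many scales, as they do for exponential workers, an asymptotically optimal schedule uses many redundancy levels on disjoint parts of the job.

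The $\log\log N$ separation is asymptotic, and we make no claim about its size in a practical cluster. The exact optimum for finite $N$ is not determined here. Neither are the effects of communication delays and dependent workers.

## Appendix

### A. Notation

Let $g(k)=\sum_{s\le k}1/\lambda_s$. The sequence $\lambda_s$ decreases to $\lambda_N=1$. Since $k!\ge(k/e)^k$, we have $\sum_{s\le k}\lambda_s\le k(\lambda_k+1)$. The inequality of arithmetic and harmonic means then gives
$$\frac{k}{2\lambda_k}\le\frac k{\lambda_k+1}\le g(k)\le\frac k{\lambda_k}.\tag{7}$$
When $a(1)<\infty$, put $w(k)=a(k)-a(k+1)\ge0$, where $a(N+1)=0$. Then
$$C=\sum_{k=1}^Nw(k)g(k).\tag{8}$$
Given positions $k_l$ as in Lemma 3, let $k^-$ be the largest of them not exceeding $k$. Exchanging the order of summation gives
$$\sum_l\frac{d_l\,a(k_l)}{\lambda_{k_l}}=\sum_kw(k)\sum_{l:\,k_l\le k}\frac{d_l}{\lambda_{k_l}}\ge\sum_kw(k)g(k^-).\tag{9}$$
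Condition (6) is equivalent to $Na(\lfloor\delta N\rfloor+1)\to0$ for every $\delta\in(0,1)$.

### B. Proof of Lemma 1

Add the sets one at a time, in nondecreasing order of nominal size. We maintain numbers $z_j\in[0,1]$ such that, for every $U\subseteq[N]$,
$$\Pr\{U\text{ is covered by the present sets added so far}\}\le\prod_{j\in U}z_j.$$
Initially all $z_j=0$.

Suppose that the next set $D$ has nominal size $k$ and is absent with probability $q$. Conditioning on its presence bounds the new covering probability by
$$\prod_{j\in U\setminus D}z_j\cdot\Bigl(1-q+q\prod_{j\in U\cap D}z_j\Bigr)\le\prod_{j\in U\setminus D}z_j\prod_{j\in U\cap D}(1-q+qz_j^k)^{1/k}.$$
This is Hölder's inequality for $k$ functions on a two-point probability space, $k-|U\cap D|$ of which are identically one. The invariant is therefore preserved if, for each $j\in D$, we update $z_j$ so that $1-z_j^k$ is multiplied by $q$. By induction and (1), we have $z_j^k=p_k(j)$ after all sets of nominal size at most $k$ have been added. Taking $k=N$ and $U=[N]$ proves (2).

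For $b\ge1$ and $0\le p<1$, Bernoulli's inequality gives
$$\frac{p^b}{1-p^b}\le\frac1b\cdot\frac p{1-p}.$$
Fix $j$ and put $Y_k=k/(1-p_k)$. Taking $b=k/(k-1)$ in (1), we get
$$Y_k\le e^{W_k}\Bigl(k+(k-1)\frac{p_{k-1}}{1-p_{k-1}}\Bigr)=e^{W_k}(1+Y_{k-1}).$$
As $Y_1=e^{W_1}$, it follows that $Y_N\le\sum_ke^{R_k}$. This is (3). ∎

### C. Proof of Lemma 2

We may assume $\bar C<\infty$. Put $w_i(k)=a_i(k)-a_i(k+1)$. Let $D_{i,k}$ consist of the first $k$ entries of list $i$, or of the whole list if it is shorter, and give it nominal size $k$. Declare these sets present independently, with probabilities $1-e^{-w_i(k)}$.

No $D_{i,k}$ with $k\ge s$ is present with probability $e^{-a_i(s)}$. Hence the largest present index for worker $i$ has the law of $L_i$. Since prefixes are nested, $P$ is the covering probability of this independent family, which we call the *prefix family*.

Let $c_j=\sum_kW_k(j)g(k)/k$. Because $|D_{i,k}|\le k$, (8) shows that the average of the $c_j$ is at most $\bar C$. By (7), $g(s)/s\ge1/(\lambda_k+1)$ for $s\ge k$. Thus $R_k(j)\le(\lambda_k+1)c_j$, that is,
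$$e^{R_k(j)}\le(e^2N/k)^{c_j}.\tag{10}$$
We also use the integral estimate
$$\frac1N\sum_{k\le\delta N}(N/k)^c\le\frac{\delta^{1-c}}{1-c}\qquad(0\le c<1,\ 0<\delta\le1).\tag{11}$$

If $c_j<1$, then (3), (10) and (11) give $p_N(j)\le1-(1-c_j)e^{-2c_j}\le3c_j$. The bound $p_N(j)\le3c_j$ is trivial if $c_j\ge1$. Now (2) and the inequality of arithmetic and geometric means give $P\le3\bar C$.

For (4), delete all sets of nominal size above $\delta N$. This lowers the covering probability by at most $\Pr\{\max_iL_i>\delta N\}$ and increases no $c_j$. By Markov's inequality, at least $\varepsilon N$ tasks have $c_j\le1-\varepsilon$. Now $R_k(j)=0$ for $k>\delta N$, so each of these tasks satisfies
$$p_N(j)\le\frac1{1-p_N(j)}-1\le\frac1N\sum_{k\le\delta N}(e^2N/k)^{1-\varepsilon}\le\frac{e^2\delta^\varepsilon}{\varepsilon}.$$
If the last expression exceeds one, (4) is trivial. Otherwise it follows from (2). ∎

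### D. Proof of Lemma 3

For each stage $l$, form $\lfloor N/\rho_l\rfloor$ disjoint groups of $\rho_l$ workers. Go through the groups of all stages, giving each group of stage $l$ a batch of $d_l$ new tasks. Stop when the tasks run out, so that only the last batch may be short. By hypothesis, all tasks are assigned. The numbers $d_l$, summed over the batches used, total at most $2N$.

A batch of stage $l$ ends no later than position $k_l$ in the lists of its workers. Hence, for every $t'$,
$$\Pr\{T>t'\}\le\sum_{\text{batches}}e^{-\rho_la_{t'}(k_l)}.\tag{12}$$
At $t'=t$, each term is at most $e^{-\beta}d_l/N$, so the sum is at most $2e^{-\beta}$. Stages with $b_l=0$ are empty, so a load limit is respected.

Finally, $\rho_l\le1+(\beta+\log(N/d_l))/b_l$ and $\sum_ld_l=k_m$. Thus (5) implies
$$\sum_ld_l\lfloor N/\rho_l\rfloor\ge N\sum_l\frac{d_l}{\rho_l}-k_m\ge N.\qquad∎$$

### E. Proof of Theorem 1

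The upper bound is Lemma 2. The lower bound is trivial for $C\le24$. If $C=\infty$, then $a(1)=\infty$, and one task per worker succeeds almost surely.

Otherwise apply Lemma 3 with $\beta=C/24-1$, all positions $k_l=2^l-1\le N$, and $b_l=a(k_l)$. If some $\rho_l=1$, the condition of the lemma holds. If not, then for all $l$,
$$b_l<\beta+\log(N/d_l)\le(\beta+1)\lambda_{k_l},$$
where we used $d_l\ge k_l/2$. Since $k^-\ge k/2$, (7) gives
$$g(k^-)\ge\frac{k/2}{\lambda_k+\log2+1}\ge\frac{g(k)}6.$$
By (8) and (9), the left side of (5) is at least $C/(12(\beta+1))=2$, so (5) holds. In both cases the failure probability is at most $2e^{1-C/24}\le6e^{-C/24}$. ∎

### F. Proof of Theorem 2

(i) Fix $\varepsilon>0$ with $C\le1-2\varepsilon$ for large $N$. In (4), let $N\to\infty$ and then $\delta\to0$.

(ii) Fix $\varepsilon\in(0,1)$ with $C\ge1+\varepsilon$ for large $N$. Put $b(s)=(1+\varepsilon)a(s)/C\le a(s)$ and $v(k)=b(k)-b(k+1)$. Then $\sum_kv(k)g(k)=1+\varepsilon$.

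Since $b$ is nonincreasing, $b(k)g(k)\le2$, and so $b(k)/\lambda_k\le4/k$ by (7). For $k\le\sqrt N$, we also have $b(k)/\lambda_k\le2a(1)/\log N$. Therefore
$$\max_kb(k)/\lambda_k\to0.\tag{13}$$

Choose $\delta\in(0,1/2)$, depending only on $\varepsilon$, such that $\frac{1-2\delta}{1+2\delta}(1+\varepsilon)>1+\delta$. Given $\beta>0$, choose $\kappa\in(0,\delta)$ with $\beta+\log(1/\delta)\le\delta\log(e/\kappa)$. Define $d_l=1+\lfloor\delta k_{l-1}\rfloor$, keep all positions $k_l\le\kappa N$, and take $b_l=b(k_l)$. There are $O(\delta^{-1}\log N)$ stages.

We have $k_l\le2d_l/\delta$, so $\log(N/d_l)\le\lambda_{k_l}+\log(1/\delta)$. By (13) and the choice of $\kappa$, the $l$th denominator in (5) is at most $(1+2\delta)\lambda_{k_l}$ for large $N$.

For $k\le\kappa N$ we have $k-k^-\le\delta k$. Hence $g(k)-g(k^-)\le\delta k/\lambda_k\le2\delta g(k)$. The remaining indices are negligible, since by (6),
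$$\sum_{k>\kappa N}v(k)g(k)\le Na(\lfloor\kappa N\rfloor+1)\to0.$$
Applying (9) to $b$, we find that the left side of (5) is at least
$$\frac{1-2\delta}{1+2\delta}\bigl(1+\varepsilon-o(1)\bigr).$$
For large $N$ this exceeds $1+\delta\ge1+k_m/N$. So the sum (12) at $t$ is eventually at most $2e^{-\beta}$. Letting $\beta$ grow sufficiently slowly proves (ii).

(iii) In a balanced schedule, a task occupies each permitted position once, at distinct workers. Hence
$$\Pr\{T>t\}\le N\exp\Bigl(-\sum_sa_t(s)\Bigr).\tag{14}$$
For each $\theta\in(0,1)$ we have $\sum_sa(s)\ge(1-\theta)(\log N)\sum_{s\le N^\theta}a(s)/\lambda_s$. The last sum is $C-o(1)$. For small fixed $\theta$, (14) therefore tends to zero. ∎

### G. Proof of Corollary 1

Take $\mu=1$ and $t=c\sqrt{\log N}$. Then $a(s)=-\log\Pr\{\mathrm{Poisson}(t)<s\}\le t$. By Stirling's formula, $a(\lceil ut\rceil)/t$ tends to $1-u+u\log u$ for $0<u<1$. It tends to $0$ for $u>1$.

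For $s>2t$, Chernoff's bound gives $a(s)=O(e^{-s/6})$. This verifies (6) and the tail hypothesis of Theorem 2(iii). By dominated convergence,
$$\sum_sa(s)\sim t^2\int_0^1(1-u+u\log u)\,du=t^2/4.$$
As $\lambda_s\sim\log N$ uniformly for $s\le2t$, we get $C(t)\to c^2/4$. Apply Theorem 2. ∎

### H. Proof of Theorem 3

Rescale time so that $\mu=1$. The function $C$ is continuous, vanishes on $[0,\Delta]$, and then increases strictly to infinity. So $t_N$ is well defined. Moreover,
$$a_{yt}(s)\ge y\,a_t(s)\qquad(y\ge1).\tag{15}$$
Let $G(x)=\sum_{s\le x}1/(s\lambda_s)$. The summand decreases, so comparison with its integral gives
$$G(x)=\log(\lambda_1/\lambda_x)+O(1/\log N)\qquad(x\in[N]).\tag{16}$$

Put $K=\min\{r,\lfloor t_N/\Delta\rfloor\}$, with $K=r$ if $\Delta=0$. For $t\le2t_N$, we have $a_t(s)=0$ whenever $s>2K+2$. By passing to subsequences, it suffices to treat two cases.

If $K$ is bounded, then (6) and the tail hypothesis of Theorem 2(iii) hold for all $t\le2t_N$.

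Suppose instead that $K\to\infty$. For $s\le K/2$ we have $t_N/s-\Delta\ge t_N/(2s)$. Therefore
$$t_N\le\frac2{G(\lfloor K/2\rfloor)}\le\frac{2\lambda_1}{H_{\lfloor K/2\rfloor}}=o(\log N).$$
So $a_t(1)=o(\log N)$ for $t\le2t_N$. Along any subsequence with $a_t(\lfloor\delta N\rfloor+1)>0$, we have $K\ge\delta N/2-1$. There $G(\lfloor K/2\rfloor)\to\infty$ by (16), and $Na_t(\lfloor\delta N\rfloor+1)\le2t_N/\delta\to0$. Thus (6) holds in this case too.

Fix $\varepsilon\in(0,1)$. By (15), $C((1-\varepsilon)t_N)\le1-\varepsilon$. Theorem 2(i) gives $\mathbb E[T]\ge(1-\varepsilon-o(1))t_N$, uniformly over schedules.

At $t=(1+\varepsilon)t_N$ we have $C(t)\ge1+\varepsilon$. The proof of Theorem 2 supplies a schedule whose bound (12) or (14) has a value $u=o(1)$. By (15) and the inequality $\sum x_i^y\le(\sum x_i)^y$, the same schedule has $\Pr\{T>yt\}\le u^y$ for $y\ge1$. Hence
$$\mathbb E[T]\le t+t\int_1^\infty u^y\,dy=(1+o(1))t.$$
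Letting $\varepsilon\to0$ proves the main claim.

For $\Delta=0$ we have $t_N=1/G(r)$, and (16) gives the stated values. For $\Delta=N^{-\gamma}$, $r=N$ and fixed $t>0$, put $x=\lfloor tN^\gamma\rfloor$. Then $C(t)=tG(x)-\Delta g(x)\to t\log\frac1{1-\gamma}$ by (7) and (16), which gives the remaining value. ∎

### I. Proof of Theorem 4

*Converse.* Let $t=(1-\varepsilon)(\log N)/I_m$, and let $L_i$ count the tasks reported by worker $i$ by time $t$. If its reporting positions are $k_1<\dots<k_n$, then taking $u_l=k_l/t$ shows that
$$\sum_sa_i(s)=\sum_l(k_l-k_{l-1})\Lambda(t/k_l)\le tI_m.$$
Also $a_i(s)\le\Lambda(t/s)$. For fixed $\theta\in(0,\varepsilon)$, the assumption near zero gives
$$\sum_{s>N^\theta}\Lambda(t/s)=O(t^{1+\eta}N^{-\theta\eta})\to0,$$
and similarly $N\Lambda(t/(\delta N))\to0$ for every $\delta>0$. Thus $\bar C\le(1-\varepsilon)/(1-\theta)+o(1)$. By (4), $\Pr\{T\le t\}\to0$ uniformly over schedules and reporting positions. So $\mathbb E[T]\ge(1-o(1))t$.

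*Construction.* Choose $u_1<\dots<u_n$ with $n\le m$ whose sum $I$ is at least $(1-\varepsilon)I_m$. The numbers $b_l=\Lambda(1/u_l)$ are finite, and after dropping zero terms they are positive. Put
$$t=(1+\varepsilon)\frac{\log N}{I},\qquad k_l=\lfloor tu_l\rfloor,\qquad\beta=\sqrt{\log N}.$$
Then $b_l\le a_t(k_l)$, and the left side of (5) tends to $1+\varepsilon$. Lemma 3 gives $\Pr\{T>t\}\to0$.

All $\rho_l\ge c\log N$ for some constant $c>0$. So (12) gives $\Pr\{T>yt\}\le N^{1-c\Lambda(y/u_n)}$. By Markov's inequality, $\Lambda(x)\ge\eta\log x-O(1)$. Hence there are constants $y_0\ge2$ and $c'>0$ such that $\Pr\{T>yt\}\le y^{-c'\log N}$ for $y\ge y_0$. Integrating separately over $[1,y_0]$ and $[y_0,\infty)$ gives $\mathbb E[T]\le(1+o(1))t$. Now let $\varepsilon\to0$.

*Pareto distribution.* By scaling, take $\alpha=\sigma=1$. We may assume that the last point $u$ is at most one. Dividing the other points by $u$ shows that
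$$I_m=\sup_{0<u\le1}u\bigl(\log(1/u)+I_{m-1}\bigr)=e^{I_{m-1}-1},\qquad I_0=0.$$
This sequence increases to the unique fixed point $1$. ∎

### J. Proof of Theorem 5

Fix $t$ and let $L_i\in\{0,k_1,\dots,k_m\}$ be the reported count. Covering probabilities are polynomials in its law, so by continuity we may assume $\Pr\{L_i=0\}>0$. In the prefix family, only the nominal sizes $k_l$ have nonzero weights $w(k_l)$.

Balance gives $W_{k_l}(j)=k_lw(k_l)$ for every task $j$. The numbers $p_k$ in (1) are thus the same for all tasks and all competing schedules. By (2), $\Pr\{T\le t\}\le p_N$.

In the nested schedule, let $\pi_l$ be the probability that a given block of size $k_l$ is covered by present prefixes of size at most $k_l$. Exactly $k_l$ prefixes equal this block. Its sub-blocks depend on disjoint families of shorter prefixes. Hence $\pi_1=1-e^{-k_1w(k_1)}$ and
$$1-\pi_l=e^{-k_lw(k_l)}\bigl(1-\pi_{l-1}^{k_l/k_{l-1}}\bigr).$$
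Comparison with (1) gives $\pi_l=p_{k_l}$. The nested schedule therefore succeeds with probability $\pi_m^{N/k_m}=p_N$. ∎

### K. Proof of Theorem 6

For a balanced schedule, the prefix family has $W_k(j)=kw(k)$. So for every task,
$$R_k=ka(k)+\sum_{s>k}a(s).\tag{17}$$
By Lemma 1, $1/\Pr\{T>t\}\le N^{-1}\sum_ke^{R_k}$. Take $\mu=1$. Then $R_k=t(1+H_r-H_k)\le t\log(er/k)$ for $k\le r$, and $R_k=0$ for $k>r$.

If $r=N$ and $t<1$, (11) gives $\Pr\{T>t\}\ge(1-t)e^{-t}$. The integral of this function over $[0,1]$ is $1/e$.

If $r=\lfloor N^\gamma\rfloor$ and $t\in(1,1/\gamma)$ is fixed, then $1/\Pr\{T>t\}\le1+O(r^t/N)\to1$. Hence $\mathbb E[T]\ge1/\gamma-o(1)$. Conversely, (14) gives $\Pr\{T>t\}\le\min\{1,Ne^{-tH_r}\}$. So $\mathbb E[T]\le(1+\log N)/H_r\to1/\gamma$. ∎

### L. Proof of Theorem 7

(i) We first show that the cyclic schedule satisfies
$$\Pr\{T>t\}\le\exp\Bigl(2-\frac{C(t)}{2(1+\log\lambda_1)}\Bigr).\tag{18}$$
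If $a_t(1)=\infty$, then $T\le t$ almost surely, and both (18) and (i) are trivial. Otherwise let $M=\max_kR_k/\lambda_k$, with $R_k$ as in (17). By (7), (8) and summation by parts,
$$C\le\sum_k\frac{kw(k)}{\lambda_k}=\frac{R_1}{\lambda_1}+\sum_{k\ge2}\frac{R_k}{\lambda_k}\Bigl(1-\frac{\lambda_k}{\lambda_{k-1}}\Bigr)\le M(1+\log\lambda_1).$$

Let $k$ attain $M$ and put $d=\lceil k/2\rceil$. Cover the cycle by $\lceil N/d\rceil\le e^{2\lambda_k}$ arcs of $d$ tasks. For a given arc and each $s=d,\dots,N$, a different worker has this arc in positions $s-d+1,\dots,s$. The arc is therefore unfinished with probability at most $\exp(-\sum_{s\ge d}a(s))\le e^{-R_k/2}$. A union bound gives $\Pr\{T>t\}\le e^{(2-M/2)\lambda_k}$. This proves (18) when $M\ge4$. For $M<4$, (18) is trivial.

Now put
$$y=\left\lceil\frac{6(2+\log(1/\varepsilon))(1+\log\lambda_1)}{\varepsilon}\right\rceil,\quad C'=\sum_{k\le N/y}w(k)g(k),\quad \pi=\Pr\{\max_iL_i(t)>N/y\}.$$
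Deleting the prefixes longer than $N/y$ and applying Lemma 2 gives $P^*(t)\le\pi+3C'$.

A worker with $L_i(t)>N/y$ finishes the entire job by time $yt$. So if $C'\le\varepsilon/3$, then $\Pr\{T\le yt\}\ge\pi\ge P^*(t)-\varepsilon$.

Suppose that $C'>\varepsilon/3$. For $k\le N/y$ and $y(k-1)<s\le yk$, we have $a_{yt}(s)\ge a_t(k)$ and $\lambda_s\le\lambda_k$. Hence
$$C(yt)\ge y\sum_{k\le N/y}\frac{a_t(k)}{\lambda_k}\ge yC',$$
and (18) gives $\Pr\{T>yt\}\le\varepsilon$. Since $y=O_\varepsilon(\log\log N)$, this proves (i).

(ii) Let $J=\lfloor\frac13\log_2\log N\rfloor$. For $l\in[J]$, put
$$h_l=2^{2J+l-2}\le\tfrac14\log N,\qquad k_l=\lceil Ne^{-h_l}\rceil.$$
For large $N$, the $k_l$ are strictly decreasing, $k_l\ge N^{3/4}$, and $h_l\le\lambda_{k_l}\le h_l+1$.

Fix a schedule. Call a task *heavy for $l$* if it is among the first $k_l$ entries of more than $4k_l$ lists. At most $N/4$ tasks are heavy for any given $l$. So at least $N/2$ tasks are heavy for at most $J/2$ indices. By the pigeonhole principle, there are $Q\subseteq[J]$ and $U\subseteq[N]$, with $|Q|\ge J/2$ and $|U|\ge2^{-J-1}N$, such that no task of $U$ is heavy for any $l\in Q$.

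Define the law of a count $L$ by $w(k_l)=h_l/(16k_l)$ for $l\in Q$, and $w(k)=0$ otherwise. Let $\tau=1/L$ if $L\ge1$, and $\tau=2$ if $L=0$. Then $L_i(1)$ has the law of $L$.

For $j\in U$ we have $W_{k_l}(j)\le h_l/4$. The $h_l$ form a geometric sequence of ratio two, so $R_k(j)\le\lambda_k/2$ for all $k$. Also $R_k(j)=0$ for $k>k_1$. By (3) and (11),
$$p_N(j)\le2\sqrt{ek_1/N}\le5\exp(-2^{2J-2}).$$
Hence (2) gives, for large $N$,
$$\Pr\{T\le1\}\le\bigl(5\exp(-2^{2J-2})\bigr)^{2^{-J-1}},$$
which tends to zero uniformly over schedules.

Finally let $y=J/12800$, which is at least one for large $N$. At time $1/y$, a worker has finished $\lfloor L/y\rfloor$ tasks. As $\log y=o(h_1)$, (7) gives $g(\lfloor k_l/y\rfloor)\ge k_l/(4yh_l)$ for large $N$. By (8),
$$C(1/y)=\sum_{l\in Q}w(k_l)\,g(\lfloor k_l/y\rfloor)\ge\frac{J}{128y}=100.$$
Theorem 1 gives $P^*(1/y)\ge1-6e^{-100/24}>0.9$. Since $y\ge c\log\log N$ for an absolute constant $c>0$, the choice $t=1/y$ proves (ii). ∎
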